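# Finding Heavy Joined Rows across Many Services under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $K$ services perturb their attributes of a user independently, estimating frequencies in the joined table can take $\exp(\Omega(K^{1/3}))$ users. We show that finding the frequent rows is far cheaper. The task is to output a list of $\ell\ge 2/\alpha$ rows that contains every joined row held by an $\alpha$ fraction of the users. False positives are allowed, no dictionary is given, and the table is arbitrary.

With a fixed privacy budget $\epsilon\le1$ per service, one bit from each service per user gives a list of $\lceil\alpha^{-2}\rceil$ rows. The running time is polynomial, and the number of users is $\mathrm{poly}(1/\alpha)$ times logarithmic factors in $K$ and the domain size. For $K\ge2\ell$ we determine the whole trade-off. Up to those factors, the number of users needed is
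$$\exp\big(\Theta\big((\alpha^2\ell)^{-1/3}+\log(1/\alpha)\big)\big).$$
The algorithm also solves the list version of noisy population recovery in polynomial time at any fixed noise rate, with no bound on the support.

If one budget covers all services of a user, the exponent becomes $\Theta(\alpha^{-1/2}\log(1/(\alpha\epsilon)))$. This holds for interactive protocols and $K\ge2\ell$, up to a factor near-linear in $K$ and logarithmic in the domain size. Both lower bounds are for pure differential privacy, and they hold even if the services interact and each sees its own raw column.

## 1. INTRODUCTION

Information about one person is usually spread over many services. Under the local model of differential privacy (LDP) [10], the client of each service randomizes its value before reporting it, so no collector has to be trusted.

Xu, Ding, Wang and Zhou [22] asked what analytics remain possible when such reports are joined on user id. They estimate joint aggregates by inverting the noise of every service in the query, with an error that grows exponentially in the number of services. Their group-by algorithm also needs a public dictionary, which it enumerates. For a key that spans $K$ services, this dictionary has exponential size.

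In this paper we study how to discover the large groups of such a key.

**Example 1.1** (Configurations). Each of $K$ applications on a device reports its own version or setting under LDP. An analyst wants a test suite that covers every common configuration, that is, a short superset of the answer to

```
SELECT A1, ..., AK FROM T1 JOIN ... JOIN TK ON UID
GROUP BY A1, ..., AK HAVING COUNT(*) >= alpha * n.
```

**Challenge I (no client sees the key).** Heavy-hitter protocols for one service [2, 3, 4] hash or encode the whole value before perturbing it. Here each client holds one coordinate of that value.

**Challenge II (candidates cannot be counted).** One could grow candidate keys service by service and discard those with low counts. But estimating frequencies from $K$ randomized bits, even to a small constant error, takes $\exp(\Omega(K^{1/3}))$ users [6, 19]. The known polynomial algorithm [7] requires the table to have few distinct rows.

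### Contributions and Solution Overview

Let $0<\epsilon\le1$, $0<\alpha\le1/20$ and $\ell\ge2/\alpha$. The table gives the number of users needed to cover all $\alpha$-heavy rows with a list of size $\ell$. The upper bounds omit logarithmic factors in $K$ and the domain size.

| Privacy (pure) | Sufficient | Necessary |
|---|---|---|
| $\epsilon$ per service | $\exp(O_\epsilon((\alpha^2\ell)^{-1/3}+\log\frac1\alpha))$, in one round | $\exp(\Omega_\epsilon((\alpha^2\ell)^{-1/3}+\log\frac1\alpha))$, if $K\ge2\ell$ |
| $\epsilon$ per user, one local round | $(K/(\alpha\epsilon))^{O(1/\sqrt\alpha)}$ | $(K/\epsilon)^{\Omega(1/\sqrt\alpha)}$, if $K\ge\ell^2$ |
| $\epsilon$ per user, interactive | $K\,(\alpha\epsilon)^{-O(1/\sqrt\alpha)}$ | $(\alpha\epsilon)^{-\Omega(1/\sqrt\alpha)}$, if $K\ge2\ell$ |

The first line is the main result. In its setting, the cost is polynomial in $1/\alpha$ exactly when $\ell=\Omega(\alpha^{-2}/\log^3(1/\alpha))$. The proofs have three components.

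• *Soft conjunctions.* We replace the condition "no service disagrees" by a nonnegative function that decays with the number of disagreements. It is much cheaper to estimate.

• *Scores with small overlap.* For any $s$ candidate rows we build one score per candidate, equal to 1 on that candidate. On every row of the domain, the scores sum to at most $1+\gamma\sqrt s$. At a fixed noise level they can be estimated at cost $\mathrm{poly}(s)\exp(O(\gamma^{-2/3}))$, for any $K$. A single score may greatly overestimate a frequency, but few scores can be large together.

• *Hiding a heavy row.* We construct one background distribution in which any of many different rows can be made heavy with almost no effect on the reports.

**Overview of Solution Pipeline.** The analyst builds a list for each service and merges the lists along a binary tree. After each merge, the scores cut the list back to $\ell$ candidates.

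**Organization.** Section 2 defines the model. Sections 3 and 4 construct the soft conjunctions and the scores. Section 5 gives the protocols and Section 6 the lower bounds. Sections 7 and 8 cover extensions and related work.

## 2. PRELIMINARIES

### 2.1 Data Model and Analysis Task

There are $n$ users and $K$ services. Service $i$ has a domain $\mathbb D_i$ with $2\le|\mathbb D_i|\le m$. One value may stand for "does not use this service". Joining on user id gives user $u$ a row $y^u\in\mathbb D_1\times\cdots\times\mathbb D_K$. A row is *heavy* if at least $\alpha n$ users hold it.

**Definition 1** (Listing). A protocol solves $(\alpha,\ell)$-listing for $n$ users if it always outputs at most $\ell$ rows and, for every table, the output contains all heavy rows with probability at least $0.9$.

Throughout, $0<\epsilon\le1$, $0<\alpha\le1/20$, and $\ell\ge2/\alpha$ is an integer. Logarithms are to base 2. Implied constants and the constant $C$ are absolute unless a subscript says otherwise.

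### 2.2 Privacy across Multiple Services

A protocol uses public coins and a public channel with discrete messages. Each message comes from one service. It may depend on the transcript so far, on that service's private coins, and on that service's column. The output is computed from the transcript.

The protocol is *local* if every message is computed by a client that sees only one entry $y^u_i$ and has its own private coins. A local protocol has *one round* if the messages do not depend on one another. All our algorithms are local.

**Definition 2** (Privacy). A protocol is *$\epsilon$-private per service* if changing one entry of the table changes the probability of any transcript by a factor of at most $e^\epsilon$. It is *$\epsilon$-private per user* if the same holds when an entire row changes.

For local protocols, the second notion is the $\epsilon$-uLDP of [22].

## 3. SOFT CONJUNCTIONS

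### 3.1 Building Block: Frequency Oracles

We use one-bit local hashing [3, 20]. Each client has its own public random function $H:\mathbb D_i\to\{\pm1\}$ with uniform, pairwise independent values. Put $\mu=\tanh(\epsilon/2)$. The client reports $z=H(y_i)$ with probability $(1+\mu)/2$ and $z=-H(y_i)$ otherwise. This is $\epsilon$-private per service.

For any $a\in\mathbb D_i$, the analyst can form $Z_{i,a}=H(a)z/\mu$. It satisfies
$$\mathbf E[Z_{i,a}]=\mathbf 1\{y_i=a\},\qquad |Z_{i,a}|\le\Gamma, \tag{1}$$
where $1\le\Gamma=1/\mu\le3/\epsilon$. We use only (1) and the independence of different clients.

**Baseline.** The product $\prod_i Z_{i,x_i}$ is an unbiased estimate of $\mathbf 1\{y=x\}$. This is state inversion as in [22], and the product has magnitude $\Gamma^K$.

### 3.2 Filters

**Definition 3** (Filter). A *filter of width $w>0$* on $\{0,\dots,p\}$ is a function $g$ with values in $[0,1]$ such that $g(0)=1$ and $g(h)\le(w/h)^2$ for $h\ge1$.

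The argument $h$ will count disagreeing services. We will use the bound
$$\sum_{h\ge1}\min\{1,(w/h)^2\}\le\int_0^\infty\min\{1,(w/h)^2\}\,dh=2w. \tag{2}$$

Our filters come from the Dirichlet kernel. With $T_j$ the Chebyshev polynomials, define
$$q_D(v)=\frac1{2D+1}\sum_{j=-D}^{D}T_{|j|}(1-2v),\qquad\text{so that}\qquad q_D(\sin^2\phi)=\frac{\sin((2D+1)\phi)}{(2D+1)\sin\phi}.$$
This polynomial has degree $D$, and
$$q_D(0)=1,\qquad q_D(v)^4\le\min\Big\{1,\frac1{16D^4v^2}\Big\}\quad\text{for }0<v\le1. \tag{3}$$

**Polynomial filter.** By (3), the function $g(h)=q_D(h/p)^4$ with $D=\lceil\sqrt{p/w}\rceil$ is a filter of width $w$. Its degree is $4D$.

**Band-limited filter.** Let $\operatorname{sinc}v=\sin(v)/v$, and set
$$D=\big\lceil16(p\Gamma^2/w^2)^{1/3}\big\rceil,\qquad\theta=\frac1{wD^2},\qquad g(h)=\big[q_D(\sin\theta h)\operatorname{sinc}(14\theta h)^D\big]^4 .$$
To bound its estimator, we evaluate a generating function on a short arc of the unit circle, as in [6, 19].

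**Lemma 4.** This $g$ is a filter of width $w$. Fix values $a_i$ at no more than $p$ distinct services, and let $h(y)$ count those with $y_i\ne a_i$. Then $g(h(y))$ has an unbiased estimator of magnitude at most $e^{9D}$ that uses only the reports of these services. Given the values of $g$, it takes $O(p^2)$ arithmetic operations.

**Proof:** Clearly $g\ge0$ and $g(0)=1$. If $0<\theta h\le\pi/2$, then $\sin\theta h\ge2\theta h/\pi$. So (3) gives $g(h)\le\min\{1,(D^2\theta h)^{-2}\}$, which is the required bound.

Next we write functions of $h$ in the form $\int e^{\mathrm i\xi h}d\nu(\xi)$, and call the total variation of $\nu$ the norm. The norm is submultiplicative, and frequencies add under multiplication.

- The function $1-2\sin\theta h$ has norm 3 and frequencies in $[-\theta,\theta]$.
- By the recurrence $T_{j+1}(v)=2vT_j(v)-T_{j-1}(v)$, the function $q_D(\sin\theta h)$ has norm at most $7^D$ and frequencies in $[-D\theta,D\theta]$.
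- The function $\operatorname{sinc}(14\theta h)$ has norm 1 and frequencies in $[-14\theta,14\theta]$.

In particular, for $\theta h>\pi/2$,
$$g(h)\le(2\theta h)^{-4D}\le D^{-4}(\theta h)^{-2}=(w/h)^2\le1 .$$
So $g$ is a filter. It has norm at most $7^{4D}$ and frequencies $|\xi|\le60D\theta=60/(Dw)$.

Now expand
$$G(\zeta)=\prod_i\big(Z_{i,a_i}+(1-Z_{i,a_i})\zeta\big)=\sum_hG_h\zeta^h,$$
and let $\hat g=\sum_hG_hg(h)$. By (1) and independence, $\mathbf E[G(\zeta)]=\zeta^{h(y)}$. Hence $\hat g$ is unbiased.

We also have $\hat g=\int G(e^{\mathrm i\xi})\,d\nu(\xi)$, where $\nu$ represents $g$. For real $Z$ with $|Z|\le\Gamma$,
$$|Z+(1-Z)e^{\mathrm i\xi}|^2=1+2Z(Z-1)(1-\cos\xi)\le1+2\Gamma^2\xi^2 .$$
Therefore $|\hat g|\le7^{4D}\exp\big(3600\,p\Gamma^2/(Dw)^2\big)\le7^{4D}e^D\le e^{9D}$. □

## 4. JOINT SCORES FOR A SET OF CANDIDATES

Fix a set $X$ of candidate rows over some block of services, and a parameter $\gamma>0$. We construct a score $P_x$ for every $x\in X$.

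### 4.1 The Disagreement Tree

We arrange $X$ in a tree using a greedy ordering from exact learning and quantum oracle identification [12, 15]. The root is $X$, and the leaves are its single rows.

Consider a node $Y$ of size $s\ge2$, and put $Y_1=Y$. For $p=1,2,\dots$, as long as $|Y_p|\ge2$, do the following.

1. For each service, count the rows of $Y_p$ that differ from a most common value at that service. Let $i_p$ be a service with the largest count, and let $a_p$ be its most common value.
2. For each $b\ne a_p$, make $\{x\in Y_p:x_{i_p}=b\}$ a child *at position $p$*, if this set is nonempty.
3. Put $Y_{p+1}=\{x\in Y_p:x_{i_p}=a_p\}$.

The process stops at a single row $Y_{r+1}$. This is the *last child*, at position $r+1$.

The numbers $|Y_p\setminus Y_{p+1}|$ are positive, and they do not increase with $p$, because the counts in step 1 cannot grow when rows are removed. They sum to $s-1$. Also, $b$ is no more common than $a_p$ in $Y_p$. Hence every child $Y'$ at position $p$, including the last, satisfies
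$$|Y'|\le s/\max\{2,p\}. \tag{4}$$

For an arbitrary row $y$, let $h_p(y)=|\{j<p:y_{i_j}\ne a_j\}|$. Choose a filter $g_p$ on $\{0,\dots,p\}$ of width
$$w(s,p)=\frac1{40}\min\Big\{\gamma\sqrt s,\ \frac{\sqrt p}{(\log 2p)^{3/2}}\Big\}. \tag{5}$$
Label the edge to the child with position $p$ and value $b$ by $\mathbf 1\{y_{i_p}=b\}\,g_p(h_p(y))$. Label the edge to the last child by $g_{r+1}(h_{r+1}(y))$. The score $P_x(y)$ is the product of the labels on the path from the root to $x$.

The rows of a child agree on every service that its edge reads. Such a service is never selected below that child. So *no service is read twice along a path*.

### 4.2 Bounding the Overlap

**Lemma 5.** The scores take values in $[0,1]$ and satisfy $P_x(x)=1$. For every row $y$, whether or not it lies in $X$,
$$\sum_{x\in X}P_x(y)\le1+\gamma\sqrt{|X|}.$$

**Proof:** The first two claims follow from the definitions. Fix $y$. For a node $Y$, let $F(Y)$ be the sum, over the leaves below $Y$, of the product of the labels from $Y$ down to the leaf. We prove $F(Y)\le1+\gamma\sqrt{|Y|}$ by induction. At a leaf, $F=1$.

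Let $|Y|=s\ge2$. Apart from the last child, a child at position $p$ has a nonzero label only if its value is $y_{i_p}$, which forces $y_{i_p}\ne a_p$. So the children with nonzero labels have *distinct* values of $h_p(y)$.

At most one of them has $h_p(y)=0$. By (4), it contributes at most $1+\gamma\sqrt{s/2}$. Each of the others contributes at most
$$g_p(h_p(y))\,\big(1+\gamma\sqrt{s/p}\big).$$

We sum the two parts of this expression separately. All widths are at most $\gamma\sqrt s/40$, so by (2) the first parts sum to at most $2\gamma\sqrt s/40$.

For the second parts, group the positions into the ranges $2^{j-1}\le p<2^j$. In range $j$ the widths are at most $2^{j/2}j^{-3/2}/40$, and $\sqrt{s/p}\le\sqrt{2s}\,2^{-j/2}$. Applying (2) in each range bounds the total by
$$\frac{2\sqrt2}{40}\,\gamma\sqrt s\sum_{j\ge1}j^{-3/2}\le\frac8{40}\,\gamma\sqrt s .$$

Altogether, $F(Y)\le1+(1/\sqrt2+1/4)\gamma\sqrt s\le1+\gamma\sqrt s$. □

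### 4.3 Cost of Estimating a Score

**Lemma 6.** Let $s_0=|X|$.

(a) With band-limited filters, $P_x(y)$ has an unbiased estimator from one user's reports, of magnitude at most
$$\exp\big(O\big(\Gamma^{2/3}(\gamma^{-2/3}+\log s_0)\big)\big).$$

(b) With polynomial filters, $P_x$ is a polynomial in at most $s_0$ of the bits $\mathbf 1\{y_i=x_i\}$. Its degree is $O\big(s_0^{1/4}(\gamma^{-1/2}+\log^{3/4}2s_0)\big)$.

**Proof:** Let the path to $x$ have node sizes $s_0>s_1>\dots>s_t=1$ and positions $p_1,\dots,p_t$. By (4),
$$t\le\log s_0,\qquad\sum_k\log2p_k\le2\log s_0,\qquad\frac{p_k}{s_{k-1}}\le\frac1{s_k}\le2^{-(t-k)}. \tag{6}$$

(a) Estimate each indicator by (1) and each filter by Lemma 4, and multiply the estimates. The factors use disjoint services, so the product is unbiased. By (5), the filter on edge $k$ has
$$D_k=O\Big(\Gamma^{2/3}\big[\gamma^{-2/3}(p_k/s_{k-1})^{1/3}+\log2p_k\big]\Big).$$
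The product has magnitude at most $\Gamma^t\exp(9\sum_kD_k)$. The bounds (6) give the claim.

(b) Each service read along the path eliminates at least one candidate, and it is compared only with $x_i$. Since $p_k\le s_{k-1}$, (5) gives edge $k$ degree $O\big(s_{k-1}^{1/4}(\gamma^{-1/2}+\log^{3/4}2s_0)\big)$. The sizes $s_k$ decrease geometrically, so the degrees sum as stated. □

## 5. LISTING THE HEAVY ROWS

### 5.1 Prune-and-Merge Framework

We may assume $\ell\le\lceil\alpha^{-2}\rceil$, since a shorter list is always allowed. Split the users at random into batches of size $n_0$. Set $\gamma=\alpha\sqrt\ell/5$.

**Prune.** Given at most $2\ell$ candidates, estimate the average of each score over one batch. Keep the candidates whose estimate is at least $0.85\alpha$. If more than $\ell$ remain, keep any $\ell$ of them.

**Merge.** Place the services at the leaves of a balanced binary tree. At leaf $i$, apply the same thresholding to all of $\mathbb D_i$, with the scores $\mathbf 1\{y_i=a\}$.

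At an inner node, the product of the two child lists is a union of at most $\ell$ sets, each of size at most $\ell$. Pair these sets up and prune each union. Repeat until one set is left. The output is the list at the root.

There are at most $K\ell$ calls to Prune, counting the leaves. They run in at most $1+\lceil\log K\rceil\lceil\log\ell\rceil$ stages. Different stages use different batches, while calls in the same stage may share one.

**Lemma 7.** Suppose each user in a call's batch supplies an unbiased estimate of each score, of magnitude at most $M\ge1$ and independent across users. Then $n_0=O((M/\alpha)^2\log(Km/\alpha))$ suffices for $(\alpha,\ell)$-listing.

**Proof:** There are at most $1/\alpha$ heavy rows. By Hoeffding's inequality for sampling without replacement [13], with probability at least $0.95$ each of them has frequency at least $0.9\alpha$ in every batch. Fix such a partition.

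The scores of a stage depend only on the reports of earlier batches. At most $Km+2K\ell^2$ scores are estimated in total. By Hoeffding's inequality and a union bound, with probability at least $0.95$ every estimate is within $0.05\alpha$ of its batch average. Assume that this holds.

Let a candidate $x$ be the projection of a heavy row. Since $P_x\ge0$ and $P_x(x)=1$, its batch average is at least $0.9\alpha$. So it passes the threshold.

Every candidate that passes has batch average at least $0.8\alpha$. The averages in one call sum to 1 at a leaf. Elsewhere, by Lemma 5, they sum to at most
$$1+\gamma\sqrt{2\ell}\le\tfrac12\alpha\ell+\tfrac{\sqrt2}5\alpha\ell\le0.8\alpha\ell .$$
So at most $\ell$ candidates pass, and none of them is dropped. By induction up the tree, each list contains the projections of all heavy rows. □

### 5.2 One Budget per Service

**Theorem 8.** One-bit local hashing at every service, which is a one-round protocol that is $\epsilon$-private per service, solves $(\alpha,\ell)$-listing whenever
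$$n\ge\log(2K)\log(Km)\cdot\exp\Big(C\epsilon^{-2/3}\big[(\alpha^2\ell)^{-1/3}+\log(1/\alpha)\big]\Big).$$
The analyst uses $\mathrm{poly}(n,K,m)$ arithmetic operations and evaluations of elementary functions.

**Proof:** Apply Lemma 6(a) with $s_0\le2\ell$, $\Gamma\le3/\epsilon$ and $\gamma^{-2/3}=O((\alpha^2\ell)^{-1/3})$. Then apply Lemma 7 with one batch per stage. The trees and the estimators of Lemma 4 take polynomial time. □

For $\ell=\lceil\alpha^{-2}\rceil$, the bound is $\alpha^{-O(\epsilon^{-2/3})}\log(2K)\log(Km)$.

### 5.3 One Budget per User

**Theorem 9.** Local protocols that are $\epsilon$-private per user solve $(\alpha,\lceil2/\alpha\rceil)$-listing:

(a) in one round, whenever $n\ge\log(m)\,(K/(\alpha\epsilon))^{C/\sqrt\alpha}$;

(b) in $O(\log(2K)\log(1/\alpha))$ rounds, whenever $n\ge K\log(Km)\,(\alpha\epsilon)^{-C/\sqrt\alpha}$.

**Proof:** Use polynomial filters. Here $s_0=O(1/\alpha)$ and $\gamma=\Theta(\sqrt\alpha)$, so Lemma 6(b) bounds all degrees by some $\Delta=O(\alpha^{-1/2})$. Expand each score as a multilinear polynomial in the signs $2\cdot\mathbf 1\{y_i=x_i\}-1$. It has at most $W=(2\ell+1)^\Delta$ monomials. Their coefficients lie in $[-1,1]$, because the score lies in $[0,1]$.

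(a) Every service uses local hashing with budget $\epsilon/K$. Substituting $2Z_{i,x_i}-1$ for each sign gives an unbiased estimate with $M\le W(9K/\epsilon)^\Delta$. Apply Lemma 7 with one batch per stage.

(b) Give each call its own batch. At leaf $i$, only service $i$ reports, by local hashing with budget $\epsilon$.

In any other call, public coins assign each user a uniformly random pair consisting of a candidate and a monomial of its score. The services in that monomial report their signs by randomized response, each with budget $\epsilon/\Delta$. For the chosen candidate, multiply the debiased signs by the coefficient and by the number of pairs. For the other candidates, use 0. These estimates are unbiased, with $M\le2\ell W(3\Delta/\epsilon)^\Delta$.

Each user takes part in one call and spends at most $\epsilon$. Lemma 7 completes the proof. □

## 6. LOWER BOUNDS

We use two values, 0 and 1, of each domain. The probability of a transcript factors over the services, with one factor for each column. So if all rows except one are fixed, it has the form
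$$\mathbf{Pr}[\pi\mid y]=c(\pi)\prod_i a_i(\pi,y_i) \tag{7}$$
as a function of the remaining row $y$. This holds whether or not the protocol is local.

### 6.1 Hiding a Heavy Row

Fix a set $A$ of services, and let all other services hold 0. Fix integers $d,j\ge1$ and a number $R\in(0,1]$ such that
$$20\alpha\,(d^2/R)^j\le1. \tag{8}$$

We match moments at Chebyshev nodes, a classical device (compare [16, 19]). For $0\le k\le d$, let $\rho_k=R\sin^2(\pi k/2d)$. Let $c_0=1$, $c_d=(-1)^d$, and $c_k=2(-1)^k$ otherwise. Then
$$\sum_k|c_k|=2d,\qquad\rho_k\ge Rk^2/d^2,\qquad\sum_kc_k\rho_k^r=0\quad(0\le r<d). \tag{9}$$
For the last identity, note that $\sin^{2r}(\phi/2)$ is a cosine polynomial of degree $r$. Moreover, $\sum_{k=0}^{2d-1}(-1)^k\cos(r'\pi k/d)=0$ for $0\le r'<d$.

Let $B_\rho$ be the law of independent Bernoulli$(\rho)$ bits on $A$. For a set $S\subseteq A$ of size $j$, let $B^S_\rho$ be the same law with the bits in $S$ set to 1. Thus $B_0^S$ is the point mass at the row $\mathbf 1_S$, and $B_\rho\ge\rho^jB_\rho^S$ pointwise. Define
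$$Q=\kappa B_0+8\alpha\sum_{k\text{ odd}}|c_k|\rho_k^{-j}B_{\rho_k},\qquad Q_S=Q+8\alpha\sum_{k=0}^dc_kB^S_{\rho_k}.$$

By (8) and (9), the weights in the sum defining $Q$ total at most $16\alpha(d^2/R)^j\pi^2/8\le1$. So some $\kappa\ge0$ makes $Q$ a distribution. Each negative term of $Q_S$ is dominated by the matching term of $Q$, and $\sum_kc_k=0$. Hence $Q_S$ is a distribution, and $Q_S(\mathbf 1_S)\ge8\alpha$.

Consider the total variation distance between the transcripts when user $u$ draws a row from $Q$ and from $Q_S$. Let $\eta_u$ be its maximum over $S$ and over the rows of the other users.

**Lemma 10.** Suppose $\binom{|A|}j\ge2\ell$. Let a protocol solve $(\alpha,\ell)$-listing and be $\epsilon$-private per user, or $\epsilon$-private per service with $j=1$. Then $\alpha n>\max\{1,0.6/\epsilon\}$. If (8) holds, then also $\sum_u\eta_u\ge0.35$.

**Proof:** On the all-zero table, some row $\mathbf 1_S$ is omitted with probability at least $1/2$. Giving this row to $\lceil\alpha n\rceil$ users lowers that probability to at most $0.1$. Privacy then forces $\epsilon\lceil\alpha n\rceil\ge\ln5>1.6$, which gives the first claim.

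Now draw all rows independently from $Q$. Some row $\mathbf 1_S$ is listed with probability at most $1/2$. If the rows are drawn from $Q_S$ instead, the Chernoff bound shows that $\mathbf 1_S$ fails to be heavy with probability at most $\exp(-(7/8)^2\cdot4\alpha n)<0.05$. So it is listed with probability at least $0.85$. Switching the users from $Q$ to $Q_S$ one at a time gives the second claim. □

### 6.2 One Budget per Service

**Theorem 11.** Let $K\ge2\ell$. Any protocol that solves $(\alpha,\ell)$-listing and is $\epsilon$-private per service has $n>1/\alpha$ and
$$n\ge\frac{2^d}{23\alpha},\qquad\text{where}\quad d=\Big\lfloor\min\Big\{\tfrac1{42}(\alpha^2\ell\epsilon^2)^{-1/3},\ (20\alpha)^{-1/2}\Big\}\Big\rfloor .$$

**Proof:** Take $|A|=2\ell$ and $j=1$. Lemma 10 gives $n>1/\alpha$, which also settles the case $d=0$. For $d\ge1$, take $R=20\alpha d^2\le1$, so that (8) holds.

We first reduce to randomized response, following [14]. Let $J(z\mid y)$ be the channel that keeps a bit with probability $(1+\mu)/2$, where $\mu=\tanh(\epsilon/2)$. For a possible transcript, the ratio $a_i(\pi,1)/a_i(\pi,0)$ in (7) lies in $[e^{-\epsilon},e^\epsilon]$. Hence $a_i(\pi,y)=\sum_zJ(z\mid y)\,b_i(\pi,z)$ for some $b_i\ge0$.

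The function $z\mapsto\sum_\pi c(\pi)\prod_ib_i(\pi,z_i)$ has mean 1 under $J^{\otimes K}(\cdot\mid y)$ for every $y$. Since $J$ is invertible, this function is identically 1. So the transcript can be generated from the randomized bits alone. By data processing,
$$\eta_u\le4\alpha\Big\|\sum_kc_k\operatorname{Bernoulli}(\sigma+\mu\rho_k)^{\otimes(2\ell-1)}\Big\|_1,\qquad\sigma=\frac{1-\mu}2 .$$

Expand the density of this signed measure in the orthonormal product basis of $\operatorname{Bernoulli}(\sigma)^{\otimes(2\ell-1)}$. Put $v=\mu^2/(\sigma(1-\sigma))=4\sinh^2(\epsilon/2)\le2\epsilon^2$. By Cauchy–Schwarz and (9), the square of the norm is at most
$$\sum_{r\ge d}\binom{2\ell-1}rv^r\Big(\sum_kc_k\rho_k^r\Big)^2\le4d^2\sum_{r\ge d}\Big(\frac{4e\ell\epsilon^2R^2}d\Big)^r .$$
The ratio of this series is $1600e\,\alpha^2\ell\epsilon^2d^3\le1/16$. So the norm is at most $2.1\,d\,4^{-d}\le2^{1-d}$, and $\eta_u\le8\alpha2^{-d}$. Lemma 10 gives the bound. □

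Since $\ell\ge2/\alpha$, we have $(\alpha^2\ell)^{-1/3}\le\alpha^{-1/2}$. So Theorem 11 gives $\log n=\Omega_\epsilon\big((\alpha^2\ell)^{-1/3}+\log(1/\alpha)\big)$, which matches the exponent in Theorem 8.

### 6.3 One Budget per User

**Theorem 12.** Let a protocol solve $(\alpha,\ell)$-listing and be $\epsilon$-private per user.

(a) Let $j\ge1$ satisfy $\binom Kj\ge2\ell$ and $d=\lfloor(20\alpha)^{-1/(2j)}\rfloor\ge1$. Then
$$n\ge\frac1{172\alpha}\Big(\frac d{8\epsilon}\Big)^d.$$

(b) Suppose the protocol is local with one round, and $K\ge2\ell$. Let $d=\lfloor(20\alpha)^{-1/2}\rfloor$. Then
$$n\ge\frac1{172\alpha}\Big(\frac{dK}{16\ell\epsilon}\Big)^d.$$

**Proof:** Take $R=1$, so that (8) holds.

(a) Let $A$ contain all services. For rows $y$ that equal 1 on $S$, (7) reads
$$\mathbf{Pr}[\pi\mid y]=\mathbf{Pr}[\pi\mid\mathbf 1_S]\prod_{i\in A\setminus S}(1+b_iy_i),$$
where the $b_i$ depend on $\pi$. Comparing the rows that maximize and minimize this product gives $\sum_i|\ln(1+b_i)|\le\epsilon$. Hence $\sum_i|b_i|\le2\epsilon$.

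Under $B_\rho^S$, the product has mean $\sum_re_r(b)\rho^r$, where $e_r$ is the elementary symmetric polynomial. We have $|e_r(b)|\le(2\epsilon)^r/r!$, and by (9) the terms with $r<d$ cancel. Summing over $\pi$ gives
$$\eta_u\le8\alpha d\sum_{r\ge d}\frac{(2\epsilon)^r}{r!}\le8e^2\alpha d\Big(\frac{2e\epsilon}d\Big)^d\le60\alpha\Big(\frac{8\epsilon}d\Big)^d. \tag{10}$$
Now apply Lemma 10.

(b) Given the public coins, let $\epsilon_{u,i}$ be the largest absolute log-likelihood ratio between the inputs 0 and 1, over the messages of client $(u,i)$. The clients act independently, so these maxima can be attained together. Hence $\sum_i\epsilon_{u,i}\le\epsilon$. Also $|b_i|\le2\epsilon_{u,i}$.

For any $A$ and $j=1$, the calculation in (a) gives
$$\eta_u\le8\alpha d\ \mathbf E\sum_{r\ge d}e_r\big((2\epsilon_{u,i})_{i\in A}\big),$$
where the expectation is over the public coins. Choose $A$ uniformly among the sets of $2\ell$ services. It contains a given set of size $r$ with probability at most $(2\ell/K)^r$. So for some $A$, the average of $\eta_u$ over the users obeys (10) with $2\ell\epsilon/K$ in place of $\epsilon$. Apply Lemma 10. □

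With $j=1$, part (a) gives the last line of the table in Section 1. When $d$ is bounded by a constant, use $n>0.6/(\alpha\epsilon)$ from Lemma 10 instead. Part (b) gives the middle line.

Larger $j$ rules out long lists too. Take $K=\lceil1/\alpha\rceil$ and any fixed polynomial list size. A large enough constant $j$ then gives $n\ge\exp(\alpha^{-\Omega(1)})$ as $\alpha\to0$. So under one budget per user, the list size and the number of users cannot both be polynomial in $K$ and $1/\alpha$.

## 7. EXTENSIONS AND DISCUSSION

### 7.1 Population Recovery without Sparsity

**Corollary 13.** Let samples be drawn from an arbitrary distribution on $\{0,1\}^K$, with each bit flipped independently with a known probability $(1-\mu)/2<1/2$. From $\alpha^{-O(\mu^{-2/3})}\log^2(2K)$ samples one can output at most $\lceil\alpha^{-2}\rceil$ strings that, with probability at least $0.9$, include every string of probability at least $\alpha$. The time is polynomial in $K$ and the number of samples.

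**Proof:** Let $Z_{i,a}=(1+1/\mu)/2$ if the observed bit $i$ equals $a$, and $Z_{i,a}=(1-1/\mu)/2$ otherwise. This satisfies (1) with $\Gamma=1/\mu$. The proof of Theorem 8 applies, with independent samples forming the batches. □

### 7.2 Group-by Counts

The scores also estimate counts, with an error governed by the part of the table that is not listed.

**Corollary 14.** Fix a list $X$ of $s$ rows, independently of the reports, and let $0<\eta<1$. Let $\beta$ be the fraction of users whose row is outside $X$. Suppose $n\ge\exp(C\epsilon^{-2/3}(s/\eta^2)^{1/3})$. Then, with probability at least $0.9$, the reports of Theorem 8 give the frequencies on $X$ with total absolute error at most $\beta+2\eta$.

**Proof:** Take $\gamma=\eta/\sqrt s$. Each average score is at least the frequency of its row. The average scores sum to at most $1+\eta$, and the frequencies sum to $1-\beta$. Estimate each average to within $\eta/s$, using Lemma 6(a) and Hoeffding's inequality. □

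### 7.3 Limitations

A list may contain rows that no user holds. The constants in the exponents are large, and we report no experiments. The matching lower bounds need many services, and we do not claim that the factor $\epsilon^{-2/3}$ in front of $\log(1/\alpha)$ is optimal. The lower bounds do not cover approximate privacy or secret keys shared between services.

## 8. RELATED WORK

**Joint analysis in LDP.** The setting and the per-user definition come from [22]. Amorino and Gloter [1] prove minimax rates for joint moments and densities when components are privatized separately. Fanti et al. [11] assemble an unknown dictionary from pairs of separately perturbed substrings, and evaluate the method empirically.

**Heavy hitters in LDP.** Near-optimal protocols are known when one client holds the whole value [2, 3, 4]. Merging candidate lists along a tree is a standard decoding method; see, for example, [18]. Our contribution is a pruning step that works when candidates cannot be counted.

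**Population recovery.** This is the closest line of work, and it begins with [9]. For distributions with $k$ support points, the cost at a fixed noise rate was reduced from quasi-polynomial in $k$ [21, 17] to polynomial [7]. For unrestricted support, the exponent $K^{1/3}$ was determined in [6, 19], and our band-limited filter builds on the analytic idea of those papers. They estimate frequencies. We know of no earlier polynomial algorithm, or trade-off with list size, for listing the heavy strings of an unrestricted noisy population.

**List-decodable learning.** The algorithms of [5, 8] output a short list containing a point close to the target, under arbitrary outliers. Our list contains the exact row. This relies on the fact that every user's report, including those in the tail, passes through the same known noise.

**Oracle identification.** The ordering in Section 4.1 and inequality (4) are adapted from [12, 15]. Kothari [15] locates each first disagreement by quantum search. We replace that search by a filter and bound the total overlap that results.

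## 9. CONCLUSION

With a fixed budget per service, the heavy rows of an arbitrary joined table can be listed in polynomial time, with only polylogarithmic dependence of the number of users on the number of services. When there are many services, the threshold for a polynomial number of users is a list of order $\alpha^{-2}/\log^3(1/\alpha)$. A single pure budget per user removes this polynomial regime, and the optimal exponent is then of order $\alpha^{-1/2}\log(1/(\alpha\epsilon))$.

## 10. REFERENCES

[1] C. Amorino and A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416.

[2] R. Bassily, K. Nissim, U. Stemmer, and A. Thakurta. Practical locally private heavy hitters. In *NIPS*, 2017.

[3] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

[4] M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. In *PODS*, 2018.

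[5] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, 2017.

[6] A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 16, 2020.

[7] A. De, M. Saks, and S. Tang. Noisy population recovery in polynomial time. In *FOCS*, 2016.

[8] I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In *STOC*, 2018.

[9] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *ITCS*, 2012.

[10] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[11] G. Fanti, V. Pihur, and Ú. Erlingsson. Building a RAPPOR with the unknown: Privacy-preserving learning of associations and data dictionaries. *PoPETs*, 2016.

[12] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

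[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

[14] P. Kairouz, S. Oh, and P. Viswanath. Secure multi-party differential privacy. In *NIPS*, 2015.

[15] R. Kothari. An optimal quantum algorithm for the oracle identification problem. In *STACS*, 2014.

[16] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

[17] S. Lovett and J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *STOC*, 2015.

[18] H. Q. Ngo, E. Porat, and A. Rudra. Efficiently decodable error-correcting list disjunct matrices and applications. In *ICALP*, 2011.

[19] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

[20] T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. In *USENIX Security*, 2017.

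[21] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. In *FOCS*, 2012.

[22] M. Xu, B. Ding, T. Wang, and J. Zhou. Collecting and analyzing data jointly from multiple services under local differential privacy. *PVLDB*, 13, 2020.
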